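# The Cube-Root Price of Node-Level Deadline Certificates for LLM Task Graphs with Independent Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

JOVE (Zhang et al., 2026) enforces a probabilistic deadline on an LLM task graph by giving each node a deterministic duration and a share of the risk, and then checking the critical path and the total risk. We determine how conservative every reduction of this form must be. We assume independent latencies with known laws and a fixed violation tolerance, and we require that zero-latency executors can be used without charge.

On $n$-node graphs, JOVE's quantiles lose a worst-case factor $\Theta(n)$ in the deadline, even with optimal risk shares. We prove that the best possible durations and charges lose $\Theta((n/\log n)^{1/3})$. The optimum becomes $\Theta(\sqrt{n/\log n})$ if they must ignore the graph or remain valid under arbitrary dependence. Polynomially many additional linear constraints on the assignment leave the exponent $1/3$ unchanged. Adding instead $m\le n$ scenario copies of the critical-path constraints gives $\min\{n^{1/3},\sqrt{n/m}\}$, up to logarithmic factors.

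## 1 Introduction

A complex query can be answered by splitting it into dependent subtasks and sending each one to a different language model. The response time is then the longest path in a directed acyclic graph (DAG) with random node weights. A scheduler that promises to meet a deadline with probability $1-\delta$ must control this quantity over exponentially many assignments. It needs a deterministic test that an optimizer can handle.

Existing tests come in three kinds. (1) Union-bound methods replace each latency by a high quantile (Nemirovski & Shapiro, 2006; Xie et al., 2022). (2) Effective-size methods replace it by a scaled log-moment generating function (Hui, 1988; Kleinberg et al., 2000). (3) Scenario methods repeat the constraints for many sampled outcomes (Luedtke & Ahmed, 2008).

Zhang et al. (2026) use the first kind in JOVE, and identify this reduction as one focus of their paper. They observe that it can be conservative and propose optimizing the risk shares inside their mixed-integer linear program (MILP). Their regret theorem does not measure this loss, because its comparator is confined to the same feasible set. **Our question is:** if the form of this MILP is kept but its coefficients are arbitrary, how much of the loss can be removed?

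**Challenges and our approach.** (1) A lower bound must cover coefficients that are tailored to the graph and have no probabilistic meaning. We build a graph in which the same nodes form harmless chains and harmful stacks of parallel layers. Any coefficients that admit all the chains also admit a stack. (2) An upper bound must serve all assignments at once, for arbitrary latency laws and any number of executors. We split each latency into a deterministic part, a random allowance computed from the graph alone, and a remainder charged to the risk budget.

Under the assumptions of Section 3.1, we contribute the following.

- **The optimal node-level reduction.** The smallest achievable worst-case deadline factor is $\Theta((n/\log n)^{1/3})$, against $\Theta(n)$ for quantiles. The lower bound also translates into lost correctness.
- **The value of the graph and of independence.** Giving up either one raises the optimum to $\Theta(\sqrt{n/\log n})$. One explicit rule attains this order while ignoring the graph and remaining safe under any dependence.
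- **Limits of larger formulations.** We determine the trade-off between scenario count and conservatism up to logarithms. Separately, we show that polynomially many linear cuts on the assignment do not change the exponent.

## 2 Related Work

**Chance constraints on task networks.** Xie et al. (2022) study optimized risk splitting, and Caserta et al. (2026) use menus of durations and risks in surgery scheduling. Shen et al. (2010) apply scenarios to critical paths. With $K$ executors per node and fixed tolerances, $O(n\log K)$ scenarios suffice (Luedtke & Ahmed, 2008). Meilijson & Nádas (1979) and Padmanabhan et al. (2021) bound completion times under worst-case dependence. We borrow from Meilijson & Nádas the split into a deterministic threshold and an expected excess. These works analyze particular approximations, whereas we optimize over all approximations of a given form.

**Deterministic surrogates and their limits.** Our use of truncation and effective sizes follows Kleinberg et al. (2000), and Lemma A.4 is a variant of their converse inequality. For load balancing on $m$ machines, they and Gupta et al. (2018) show that one number per job loses $\Omega(\log m/\log\log m)$. With precedence constraints the loss is polynomial, even with arbitrary graph-dependent menus.

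Agrawal et al. (2010) exhibit a correlation gap of $\Omega(\sqrt n\log\log n/\log n)$ using parallel groups. Our lower bound under arbitrary dependence is their example with longer groups. Badanidiyuru et al. (2012) sketch general subadditive functions within $\tilde O(\sqrt n)$. Our allowance lemma is in that spirit, and combining it with a critical-path constraint is what yields the cube root.

## 3 Method

We first define certificates and their stretch (Section 3.1). We then find the optimal stretch without restrictions (Section 3.2) and with less information (Section 3.3), and finally enlarge the formulation (Section 3.4). All proofs are in the Appendix.

### 3.1 Problem formulation

An *instance* consists of a DAG on $n$ nodes, a deadline $\mu>0$, a finite executor set at each node $i$, and the law of the latency $D_i(a)\ge0$ of each executor $a$. Planning time is absorbed into $\mu$. For $v\in\mathbb R_+^n$, let
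$$\mathrm{CP}(v)=\max_{P}\sum_{i\in P}v_i,$$
where $P$ ranges over directed paths. An allocation $\mathbf a=(a_i)$ has latency $L(\mathbf a)=\mathrm{CP}((D_i(a_i))_i)$.

**Assumption 3.1 (Environment).** Latencies at different nodes are independent unless stated otherwise. The tolerance $\delta\in(0,1/2]$ is fixed, and $n$ is sufficiently large in terms of $\delta$. Asymptotic notation may hide dependence on $\delta$.

**Certificates.** A *certificate* gives each pair $(i,a)$ a menu $\mathcal M_i(a)\subseteq\mathbb R_+^2$ of options $(d,r)$, each a duration and a charge. It *accepts* $\mathbf a$ if there are options $(d_i,r_i)\in\mathcal M_i(a_i)$ with
$$\mathrm{CP}(d)\le\mu,\qquad \sum_i r_i\le\delta. \tag{1}$$
With finite menus, this is a MILP with one finish-time variable per node and one risk constraint. Menus may depend on the entire instance. Our only requirement, which the lower bounds use, is that an executor with latency identically zero has the option $(0,0)$.

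**Safety and stretch.** A certificate is *safe* if every accepted allocation satisfies $\Pr(L>\mu)\le\delta$. For $\rho\ge1$, it has *stretch at most $\rho$* if it accepts every allocation satisfying
$$\Pr(L>\mu/\rho)\le\delta/2. \tag{2}$$
The *optimal stretch* of a class of certificates is the infimum of those $\rho$ for which every $n$-node instance has a safe certificate in the class with stretch at most $\rho$.

**Interpretation.** Stretch measures how far ahead of the deadline an allocation must finish before the MILP is sure to admit it. The lower bounds in Theorems 3.3–3.6 also hold with $1/n$ in place of $\delta/2$ in (2).

The *quantile certificate* offers every finite pair $(\bar d_i(a,r),r)$ with $0\le r\le\delta$, where
$$\bar d_i(a,r)=\inf\{d\ge0:\Pr(D_i(a)>d)\le r\}.$$
It accepts everything that JOVE's oracle MILP accepts, with either uniform or optimized risk shares.

**Proposition 3.2 (Stretch of quantiles).** *The worst-case stretch of the quantile certificate lies between $(1-\sqrt\delta)n$ and $n$.*

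### 3.2 Optimal node-level certificates

**Theorem 3.3 (The cube-root law).** *Under Assumption 3.1, the optimal stretch of certificates is $\Theta((n/\log n)^{1/3})$. More precisely:*

*(a) Every instance has a safe certificate with at most two options per menu and stretch at most*
$$92\,(n/\ln n)^{1/3}+\ln(9/\delta).$$

*(b) Let $u=\lfloor((n-1)/\lceil\ln n\rceil)^{1/3}\rfloor$. For every $\rho\ge1$ there is an instance, with a series-parallel precedence order and at most two executors per node, with the following property. For each safe certificate, one can choose a nonempty node set $A$ and mark each node–executor pair correct or incorrect so that:*

- *some allocation is correct at every node and satisfies $\Pr(L>\mu/\rho)\le1/n$;*
- *every accepted allocation is correct at fewer than $(36\rho/u)|A|$ nodes of $A$.*

*In particular, if $\rho\le u/36$, no safe certificate for this instance has stretch at most $\rho$.*

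**Interpretation.** Part (a) changes only the coefficients of JOVE's enhanced MILP. The exponent comes from balancing two losses. Delays with probability above $1/s$ can be absorbed into deterministic durations at a factor $s$. Rarer delays can be handled by one graph-dependent linear constraint at a factor $\sqrt{n/(s\log n)}$.

Part (b) applies whenever the certificate is chosen without reference to model quality, as in JOVE's oracle formulation. The accurate allocations are then excluded from the feasible set, so no amount of verification can recover them.

### 3.3 Certificates with less information

A rule for producing menus is *graph-oblivious* if each menu depends only on that executor's latency law and on $(n,\mu,\delta)$. Such a rule must be safe on every instance. A certificate is *dependence-robust* if it is safe under every joint law with the given marginals. Stretch is still measured under independence. The quantile certificate has both properties.

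**Theorem 3.4 (The square-root law).** *Under Assumption 3.1, the optimal stretch is $\Theta(\sqrt{n/\log n})$ for graph-oblivious rules, and also for dependence-robust certificates. One rule with at most two options per menu has both properties and attains this order.*

**Interpretation.** JOVE's safety guarantee needs no independence. That feature can be kept while reducing the stretch from order $n$ to order $\sqrt{n/\log n}$. Any further reduction must use both independence and the graph.

### 3.4 Larger formulations

An *$m$-scenario certificate* adds durations $\tau_i^\sigma(a)\ge0$ for $\sigma=1,\dots,m$, all zero for zero-latency executors, and a downward-closed set $\mathcal K\subseteq\mathbb R_+^m$. It accepts $\mathbf a$ when (1) is feasible and
$$\big(\mathrm{CP}((\tau_i^\sigma(a_i))_i)\big)_{\sigma\le m}\in\mathcal K.$$
This covers bounds on a sample mean, a sample quantile, or a sample conditional value-at-risk. The scenarios may be sampled or designed.

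**Theorem 3.5 (Scenarios versus stretch).** *Under Assumption 3.1, for $1\le m\le n$, the optimal stretch of $m$-scenario certificates is*
$$\Omega\!\left(\min\left\{\Big(\frac n{\log n}\Big)^{1/3},\sqrt{\frac{n}{m\log n}}\right\}\right)
\quad\text{and}\quad
O\!\left(\min\left\{\Big(\frac n{\log n}\Big)^{1/3},\sqrt{\frac nm}\,\log^2n\right\}\right).$$

Alternatively, we may add to (1) linear inequalities, or *cuts*, in the assignment indicators $\mathbf 1\{a_i=a\}$. Their coefficients may be arbitrary real numbers.

**Theorem 3.6 (Cuts versus stretch).** *Under Assumption 3.1, the optimal stretch of certificates with $M\ge1$ cuts is*
$$\Omega\!\left(\Big(\frac{n}{\log^2n\,\log(2M)}\Big)^{1/3}\right).$$

**Interpretation.** The first $(n/\log n)^{1/3}$ scenarios improve the worst case by at most a constant factor. Constant stretch requires $\Omega(n/\log n)$ scenarios, within a logarithm of the sampling bound for a bounded executor pool. Reaching it with cuts instead requires $\exp(\Omega(n/\log^2n))$ of them.

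## 4 A Worked Example

The loss is already visible at the parameters of JOVE's experiments, five nodes and $\delta=0.1$. Take a path on which each node has two executors. One is instantaneous and wrong. The other is correct, takes time $\mu$ with probability $0.11$, and otherwise takes no time.

Using the correct executor everywhere misses the deadline with probability
$$1-0.89^5-5(0.11)(0.89)^4<0.097,$$
so this allocation is feasible. However, that executor's quantile equals $\mu$ at every risk share up to $0.1$. The oracle MILP therefore admits it at only one node.

If this query repeats $T$ times with a slack cost budget, the oracle policy loses $4T/5$ in cumulative average node correctness against the true chance-constrained optimum.

## 5 Conclusion

For independent latencies, JOVE's deadline reduction can be improved from stretch $\Theta(n)$ to $\Theta((n/\log n)^{1/3})$, and no further within the form (1). Our upper bounds assume known latency laws and have large constants, so they do not imply gains on very small graphs. We make no running-time claims. The lower bounds concern the formulations defined above rather than arbitrary MILPs, and logarithmic gaps remain for scenarios and cuts.

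## A Appendix

### A.1 Preliminaries

The function $\mathrm{CP}$ is monotone, subadditive and positively homogeneous, and $\max_iv_i\le\mathrm{CP}(v)\le\sum_iv_i$. A *chain* is a subset of a path. Positive parts of arrays are taken entrywise.

**Lemma A.1 (Concentration).** *Let $Z=\mathrm{CP}(X)$ with independent $X_i\in[0,1]$. For every real $\theta$,*
$$\mathbb Ee^{\theta Z}\le\exp\big((e^\theta-1)\mathbb EZ\big).$$
*Consequently, $\Pr(Z>2\mathbb EZ+t)\le e^{-t}$ for $t\ge0$. This includes ordinary sums.*

*Proof.* We use the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12). It gives the displayed bound for any nonnegative function $Z$ of independent variables for which there are $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$.

Obtain $Z_i$ by setting $X_i=0$. Then $Z-Z_i\le X_i$ on a fixed longest path, and $Z-Z_i=0$ off it. Both conditions follow. The tail bound is Markov's inequality with $\theta=1$. ∎

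**Conventions for upper bounds.** To prove stretch at most $\rho$, rescale time so that $\mu=\rho$. Call an allocation *fast* if $\Pr(L>1)\le\delta/2$. Define
$$p_i(a)=\Pr(D_i(a)>1),\qquad X_i(a)=\min\{D_i(a),1\}.$$
We omit $a$ once an allocation is fixed. For $t\in(0,1]$, let
$$Q_i(t)=\sup\{v\in[0,1]:\Pr(X_i\ge v)\ge t\}.$$
This function is nonincreasing and satisfies $\Pr(X_i\ge Q_i(t))\ge t$. Under independence we may write $X_i=Q_i(U_i)$, with $U_i$ independent and uniform on $(0,1]$.

**Lemma A.2 (Truncation).**

*(i) A fast allocation satisfies $\sum_ip_i\le2\delta/3$ and $\mathbb E\,\mathrm{CP}(X)\le3$.*

*(ii) If $\sum_ip_i\le8\delta/9$ and $\mathbb E\,\mathrm{CP}(X)\le B$ with $B>0$, then $\Pr(L>2B+\ln(9/\delta))\le\delta$. Without independence, the same hypotheses give $\Pr(L>9B/\delta)\le\delta$.*

*Proof.* For (i), we have $\prod_i(1-p_i)\ge1-\delta/2$, so $\sum_ip_i\le-\ln(1-\delta/2)\le2\delta/3$. Also $\Pr(\mathrm{CP}(X)\le1)\ge3/4$. Lemma A.1 with $\theta=-1$ gives
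$$\tfrac34e^{-1}\le\exp\big(-(1-e^{-1})\,\mathbb E\,\mathrm{CP}(X)\big),$$
which implies the second bound.

For (ii), $L=\mathrm{CP}(X)$ outside an event of probability at most $8\delta/9$. Apply Lemma A.1, or Markov's inequality, with failure probability $\delta/9$. ∎

**Lemma A.3 (A common allowance).** *Let $N$ be a continuous, monotone, subadditive function on nonnegative arrays of a fixed finite size, with $N(0)=0$. Let $W$ be linear with nonnegative coefficients, and let $H\ge0$. There is an array $x\ge0$ such that*
$$N(x)\le W(H),\qquad W((z-x)_+)\le N(z)\quad\text{for all }0\le z\le H.$$

*Proof.* Let $x$ minimize $N-W$ on the box $[0,H]$. Comparison with $0$ gives $N(x)\le W(x)\le W(H)$. The array $x+(z-x)_+$ also lies in the box. Comparison with it gives
$$W((z-x)_+)\le N(x+(z-x)_+)-N(x)\le N((z-x)_+)\le N(z).\qquad∎$$

### A.2 Proof of Proposition 3.2

For the upper bound, rescale so that $\mu=n$. Given a fast allocation, choose $r_i=p_i$. Each quantile is then at most $1$, and Lemma A.2(i) bounds the total charge. Thus (1) holds.

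For the lower bound, take a path of $n$ Bernoulli latencies with mean $p=\sqrt\delta/n$. Then $\Pr(L>1)\le\binom n2p^2\le\delta/2$. A node's quantile equals $1$ unless its charge is at least $p$, and at most $\delta/p=\sqrt\delta\,n$ nodes can receive such a charge. The allocation is therefore rejected whenever $\mu=\rho<(1-\sqrt\delta)n$, although it satisfies (2). ∎

### A.3 Upper bounds in Theorems 3.3 and 3.4

Take $n\ge10^4$ and $k=\frac18\ln n$, so that $k\ge1$. Define the effective duration
$$\beta_i(a)=\frac1k\ln\mathbb Ee^{kX_i(a)}.$$
Jensen's inequality gives $\mathbb EX_i\le\beta_i\le1$.

**Lemma A.4 (Few heavy chains).** *For every fast allocation there is a node set $R$ with $\sum_{i\in R}\beta_i\le2n^{1/4}$ and $\mathrm{CP}(\beta\mathbf 1_{R^c})\le2$.*

*Proof.* *Step 1: A heavy chain is sometimes late.* Consider a chain whose $\beta$-sum exceeds $2$. Let $S$ be its $X$-sum and let $\pi=\Pr(S>1)$. The first partial sum to exceed $1$ is at most $2$. Given its position, the later terms are independent of the past, and their sum has moment generating function at most $\mathbb Ee^{kS}$ at $k$. Hence
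$$\mathbb Ee^{kS}\le e^k+\pi e^{2k}\,\mathbb Ee^{kS}.$$
Since $\mathbb Ee^{kS}>e^{2k}$, we get $\pi\ge e^{-2k}(1-e^{-k})\ge e^{-2k}/2$.

*Step 2: Remove heavy chains.* Repeatedly remove an inclusion-minimal chain of remaining nodes with $\beta$-sum above $2$. Each removed chain has $\beta$-sum at most $3$. If $w$ chains are removed, their independence gives
$$3/4\le\Pr(L\le1)\le\exp(-we^{-2k}/2).$$
Thus $w\le\frac23e^{2k}=\frac23n^{1/4}$. Let $R$ be their union. ∎

**Lemma A.5 (A universal envelope).** *For $s\ge2$, every executor satisfies*
$$(Q_i(t)-s\beta_i)_+\le h(t):=\frac2k\Big(\ln\frac2{st}\Big)_+\quad(0<t\le1),\qquad \int_0^1h=\frac4{ks}.$$

*Proof.* Suppose $v=Q_i(t)>s\beta_i$. Then
$$1+t(e^{kv}-1)\le e^{k\beta_i}\le e^{kv/s}\le1+\frac2s(e^{kv/2}-1),$$
where the last step uses convexity. Subtracting $1$ and dividing by $e^{kv/2}-1>0$ gives $t(e^{kv/2}+1)\le2/s$. Hence $v\le h(t)$. The integral is elementary. ∎

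**Proof of Theorem 3.3(a).** Set
$$s=(n/k)^{1/3}=2(n/\ln n)^{1/3},\qquad \rho=46s+\ln(9/\delta).$$
For $n\ge10^4$ we have $s\ge2n^{1/4}$.

*Step 1: Compute the allowance.* Let $J_i=\lceil nU_i\rceil$. For a nonnegative $n\times n$ array $y$, define
$$N(y)=\mathbb E\,\mathrm{CP}((y_{iJ_i})_i),\qquad W(y)=\frac1{sn}\sum_{i,j}y_{ij},\qquad H_{ij}=h(j/n).$$
Since $h$ is nonincreasing, $W(H)\le4n/(ks^2)=4s$. Lemma A.3 supplies an array $x$, depending only on the graph, with $N(x)\le4s$.

*Step 2: Define the menus.* For each executor at node $i$, put
$$z_{ij}=(Q_i(j/n)-s\beta_i)_+,\qquad e_i=\frac1n\sum_j(z_{ij}-x_{ij})_+.$$
Its two options are
$$\Big(\frac{\rho\beta_i}2,\ \frac98p_i+\frac{\delta e_i}{16s}\Big)
\qquad\text{and}\qquad
\Big(0,\ \frac98p_i+\frac{\delta\beta_i}{16s}\Big). \tag{3}$$
Both equal $(0,0)$ for a zero-latency executor.

*Step 3: Fast allocations are accepted.* Fix a fast allocation and form the array $z$ from its executors. Lemma A.5 gives $z\le H$. Since $U_i\le J_i/n$, we have $z_{iJ_i}\le X_i$, so $N(z)\le3$. Lemma A.3 then gives
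$$\sum_ie_i=sW((z-x)_+)\le3s.$$
Use the second option on the set $R$ of Lemma A.4, and the first option elsewhere. The critical path is at most $\rho=\mu$. The total charge is at most
$$\frac98\cdot\frac{2\delta}3+\frac{\delta}{16s}(3s+2n^{1/4})\le\delta.$$

*Step 4: Accepted allocations are safe.* Fix options satisfying (1), and now let $R$ be the set of nodes using the second option. Then
$$\sum_ip_i\le\frac{8\delta}9,\qquad \mathrm{CP}(\beta\mathbf 1_{R^c})\le2,\qquad \sum_{i\notin R}e_i+\sum_{i\in R}\beta_i\le16s.$$
Let $\Delta_i=(X_i-s\beta_i)_+-z_{iJ_i}\ge0$. Its mean is the error of an $n$-step Riemann sum of a monotone function with values in $[0,1]$, so $\mathbb E\Delta_i\le1/n$. For $i\notin R$, use
$$X_i\le s\beta_i+x_{iJ_i}+(z_{iJ_i}-x_{iJ_i})_++\Delta_i.$$
For $i\in R$, use $\mathbb EX_i\le\beta_i$. Subadditivity gives
$$\mathbb E\,\mathrm{CP}(X)\le2s+4s+16s+1\le23s.$$
Lemma A.2(ii) proves safety. ∎

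**Proof of the upper bound in Theorem 3.4.** Use the menus (3) with $s=\sqrt{n/k}$, $\rho=198s/\delta$, and $e_i$ replaced by $0$. These menus are graph-oblivious. Fast allocations are accepted by the same choice of options as in Step 3.

For an accepted allocation, define $R$ as in Step 4. Under any joint law, Lemma A.5 gives
$$\mathbb E\,\mathrm{CP}(X)\le s\,\mathrm{CP}(\beta\mathbf 1_{R^c})+\sum_{i\notin R}\mathbb E(X_i-s\beta_i)_++\sum_{i\in R}\beta_i\le2s+\frac{4n}{ks}+16s=22s.$$
The second statement of Lemma A.2(ii) proves safety. ∎

### A.4 Lower bounds in Theorems 3.3 and 3.4

Let $\nu=\lceil\ln n\rceil$. Given an integer $u\ge2$, let $\ell=u\nu$. Our instances have an *instant* executor with latency $0$, and a *slow* executor whose latency is Bernoulli with mean $1/u$. We call a node slow when it uses the latter. For a deadline $\mu\ge3$, set $b=2\lceil\mu\rceil+1$, so that $2\mu<b\le3\mu$. We use two facts.

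- **(F1)** Given at most $n$ sets of at most $\ell$ slow nodes each, all have total latency at most $4\nu$ with probability at least $1-1/n$. Indeed, each total has mean at most $\nu$, so Lemma A.1 bounds its failure probability by $e^{-2\nu}\le n^{-2}$.
- **(F2)** If at least $b$ groups of $u$ slow nodes occur in series, then $\Pr(L>\mu)>1/2\ge\delta$. Indeed, each group independently contains a delay with probability $1-(1-1/u)^u>1/2$. Since $b$ is odd, a majority of $b$ groups contain a delay with probability above $1/2$.

Let $G(w,v)$ consist of $w$ parallel branches. Each branch has $\ell$ layers of $v$ nodes, with all edges between consecutive layers. These nodes offer both executors. We pad every construction to $n$ nodes with a final path whose nodes offer only the instant executor.

In $G(w,v)$, set $\mu=4\nu\rho$, so that $b\le12\nu\rho$. An allocation is *thin* if each layer has at most one slow node. By (F1), thin allocations satisfy $\Pr(L>\mu/\rho)\le1/n\le\delta/2$.

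Given a certificate, call a node *cheap* if its slow executor has an option with
$$d\le\mu/b\qquad\text{and}\qquad r\le\delta/(bu).$$

**Proof of Theorem 3.3(b).** Use $G(u,u)$, which has $u^3\nu\le n-1$ nodes before padding. Fix a safe certificate.

*Step 1: Few layers are entirely cheap.* Suppose one branch has $b$ layers consisting of cheap nodes. Make these $bu$ nodes slow, with their cheap options. Make all other nodes instant, with option $(0,0)$. This allocation satisfies (1) but is unsafe by (F2). Thus each branch has fewer than $b$ entirely cheap layers.

*Step 2: Choose the hard nodes.* Form $A$ by taking one node from each layer, choosing a node that is not cheap whenever possible. Then $|A|=u^2\nu$, and $A$ meets each branch in a path.

*Step 3: Count the slow nodes of $A$.* Take any accepted allocation and options witnessing (1). Each slow node of $A$ is cheap, or uses a duration above $\mu/b$, or uses a charge above $\delta/(bu)$.

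By Step 1, fewer than $b$ nodes per branch are of the first kind. By the path constraint, fewer than $b$ per branch are of the second kind. By the risk constraint, fewer than $bu$ in total are of the third kind. The number of slow nodes in $A$ is therefore less than
$$3bu\le36\nu\rho u=(36\rho/u)|A|.$$

*Step 4: Assign correctness.* Mark the instant executor incorrect on $A$, and mark every other pair correct. The allocation that is slow exactly on $A$ is thin and correct everywhere. Step 3 gives the claimed bound for accepted allocations. ∎

**Proof of the lower bounds in Theorem 3.4.** Set $u=\lfloor\sqrt{(n-1)/\nu}\rfloor$. We show that, in either class, an accepted allocation on $G(u,1)$ has fewer than $2bu$ slow nodes. The allocation with all $u^2\nu$ branch nodes slow is thin. Stretch at most $\rho$ therefore requires $u^2\nu<2bu\le24\nu\rho u$, that is, $\rho>u/24$.

*Graph-oblivious rules.* The claim is trivial if $b>\ell$. Otherwise, Step 1 above, applied to $G(1,u)$, shows that the common slow menu has no cheap option. The same menu is used on $G(u,1)$. Only the last two kinds of node in Step 3 can then occur, which proves the claim.

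*Dependence-robust certificates.* An allocation with at least $2bu$ slow nodes on $u$ branches contains $u$ disjoint chains of $b$ slow nodes. Choose one of these chains uniformly at random. Give its nodes latency $1$, and give the nodes of the other $u-1$ chains latency $0$. Sample all remaining latencies independently. The marginals are correct, and $L\ge b>\mu$ always. Such an allocation cannot be accepted. ∎

### A.5 Proof of Theorem 3.5

**Lower bound.** Set
$$u=\left\lfloor\min\left\{\Big(\frac{n-1}{2\nu}\Big)^{1/3},\Big(\frac{n-1}{2m\nu}\Big)^{1/2}\right\}\right\rfloor.$$
If $u<2$, the bound follows from $\rho\ge1$. Otherwise use $G(u+m,u)$, which has at most $n-1$ nodes before padding. Fix a safe $m$-scenario certificate with stretch at most $\rho$.

For $\sigma=1,\dots,m$ in turn, choose a path $P_\sigma$ maximizing $\sum_{i\in P}\tau_i^\sigma(\mathrm{slow})$ among paths within branches not yet used, and mark its branch used. The allocation that is slow exactly on $\bigcup_\sigma P_\sigma$ is thin, so it is accepted.

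Now consider any allocation whose slow nodes lie in the $u$ unused branches. Its length in scenario $\sigma$ is at most that of $P_\sigma$. Since $\mathcal K$ is downward closed, it passes the scenario test. On these branches, acceptance is therefore decided by (1) alone. Steps 1–3 of the proof of Theorem 3.3(b) apply to them and give $\rho>u/36$.

**Upper bound.** The first term follows from Theorem 3.3(a). For the second, set
$$\Lambda=\lceil\log_2n\rceil,\qquad s=\Lambda\sqrt{n/m},\qquad \rho=1358\Lambda s+\ln(9/\delta).$$
For a nonnegative $n\times\Lambda$ array $y$, define
$$T_i(y)=\max_j y_{ij}\mathbf 1\{U_i\le2^{1-j}\},\qquad N(y)=\mathbb E\,\mathrm{CP}(T(y)),\qquad W(y)=\frac{\sum_{i,j}y_{ij}}{\sqrt{nm}}.$$

*Step 1: Discretize the laws.* For an allocation, let $z_{ij}=Q_i(2^{-j})$. We have $T_i(z)\ge X_i$ unless $U_i\le2^{-\Lambda}$, so
$$\mathbb E\,\mathrm{CP}(X)\le N(z)+1. \tag{4}$$
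Also $T_i(z)\le Q_i(U_i/2)$. The variable $X_i\mathbf 1\{U_i\le1/2\}$ has the law of $B_iQ_i(U_i/2)$, where the $B_i$ are independent fair bits. Jensen's inequality over these bits gives $N(z)\le2\,\mathbb E\,\mathrm{CP}(X)$. Thus $N(z)\le6$ for fast allocations.

*Step 2: Choose one sample for all arrays.* Draw $m$ independent copies of $(U_i)_i$. Let $T^\sigma$ be the corresponding maps, and let $\widehat N(y)=\frac1m\sum_\sigma\mathrm{CP}(T^\sigma(y))$.

Fix a zero-one array $y$ with $q\ge1$ ones. By Lemma A.1 with $\theta=\pm1$, each of the events
$$\widehat N(y)>2N(y)+t,\qquad \widehat N(y)<N(y)/2-t$$
has probability at most $e^{-mt}$. Take $t=3q\Lambda/m=3sW(y)$. There are at most $n^{2q}$ such arrays, and $2\sum_{q\ge1}n^{2q}e^{-3q\Lambda}<1$. We can therefore fix a sample for which every zero-one array satisfies
$$N_1(y)\le2N_2(y)+6sW(y),$$
where $(N_1,N_2)$ is either ordering of $(N,\widehat N)$.

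For an array with entries in $[0,1]$, group its entries into the intervals $(2^{-l},2^{1-l}]$ for $l=1,\dots,\Lambda$. Round each group up, which at most doubles it, and apply the last inequality to its indicator. The remaining entries are at most $1/n$ and contribute at most $1$. Summing gives
$$N_1(y)\le1+4\Lambda N_2(y)+12sW(y). \tag{5}$$

*Step 3: Define the certificate.* Apply Lemma A.3 with $H$ the all-ones array. Since $W(H)=s$, we obtain $x$ with $N(x)\le s$. Put $y=(z-x)_+$. Row $i$ of $y$ depends only on the executor at node $i$. Give that executor the scenario durations $T_i^\sigma(y)$ and the single option
$$\Big(0,\ \frac98p_i+\frac{\delta}{24\sqrt{nm}}\sum_jy_{ij}\Big).$$
These all vanish for a zero-latency executor. The scenario test is $\widehat N(y)\le97s$.

*Step 4: Check stretch and safety.* A fast allocation has $W(y)\le6$ and $N(y)\le6$. Its total charge is at most $3\delta/4+\delta/4$. By (5), $\widehat N(y)\le1+24\Lambda+72s\le97s$. It is therefore accepted.

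An accepted allocation has $\sum_ip_i\le8\delta/9$ and $W(y)\le24$. By (4), subadditivity and (5),
$$\mathbb E\,\mathrm{CP}(X)\le1+N(x)+N(y)\le2+289s+388\Lambda s\le679\Lambda s.$$
Lemma A.2(ii) proves safety. ∎

### A.6 Proof of Theorem 3.6

Use the notation of Section A.4, with
$$\kappa=\lceil2\ln(2M)\rceil,\qquad u=\left\lfloor\Big(\frac{n-1}{\kappa\nu^2}\Big)^{1/3}\right\rfloor,\qquad g=\lfloor\ell/8\rfloor.$$
We may assume $u\ge2$, so that $g\ge\ell/16$.

*Step 1: Build the instance.* A *block* consists of $u$ parallel paths of $\ell$ nodes, each node offering both executors. Place $g\kappa$ blocks in series, which uses at most $n-1$ nodes, and pad. Set $\mu=4\nu\kappa\rho$.

Fix a safe certificate with $M$ cuts and stretch at most $\rho$. By (F1), it accepts every allocation whose slow nodes lie in at most $\kappa$ blocks.

*Step 2: Choose a random allocation.* Partition the blocks into $g$ groups of $\kappa$. For each group, the allocation that is slow on exactly that group is accepted. Record the witnessing options $(d_i,r_i)$ at that group's nodes.

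On each path of each block, at least half the nodes have $d_i$ at most twice the average on that path. Choose one of these nodes uniformly, independently across paths. Make the chosen nodes slow, with their recorded options, and make all others instant, with option $(0,0)$. Each node is chosen with probability at most $2/\ell$.

Let $C_j$ be the largest $d$-length of a path in block $j$. The values $C_j$ sum to at most $\mu$ within each group. The new allocation therefore has critical path at most
$$\sum_j2C_j/\ell\le2g\mu/\ell\le\mu.$$
Its expected charge is at most $2g\delta/\ell\le\delta/4$. Hence it satisfies (1) with probability at least $3/4$.

*Step 3: Satisfy the cuts.* Write a cut as $\sum_ic_i\mathbf 1\{i\text{ is slow}\}\le c_0$, and let $w_j$ be the sum of $(c_i)_+$ over block $j$. Any $\kappa$ of the values $w_j$ sum to at most $c_0$, because the allocation that is slow exactly where $c_i>0$ in those blocks is accepted. If $\theta$ is the $\kappa$th largest $w_j$, it follows that
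$$\sum_j(w_j-\theta)_++\kappa\theta\le c_0.$$

Let $Y_j\in[0,1]$ be the fraction of $w_j$ carried by the chosen nodes, with $Y_j=0$ if $w_j=0$. These variables are independent, and $\sum_j\mathbb EY_j\le2g\kappa/\ell\le\kappa/4$. Lemma A.1 gives
$$\Pr\Big(\sum_jY_j>\kappa\Big)\le e^{-\kappa/2}\le\frac1{2M}.$$
Outside this event, the left side of the cut is at most
$$\sum_jw_jY_j\le\sum_j(w_j-\theta)_++\theta\sum_jY_j\le c_0.$$

*Step 4: Conclude.* With probability at least $1/4$, the allocation satisfies (1) and all $M$ cuts, so some outcome is accepted. It has $g\kappa$ groups of $u$ slow nodes in series. Safety and (F2) force $g\kappa<b\le12\nu\kappa\rho$. Therefore $\rho>g/(12\nu)\ge u/192$. ∎
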